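# A Short Proof that the Linear Relaxation of the Knapsack Problem with Setups is Solvable in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furini, Monaci and Traversi proved that the linear programming relaxation of the natural model for the knapsack problem with setups can be solved in $O(n)$ time, where $n$ is the number of items. We give a simpler proof, which replaces their break items, exchange arguments and two successive searches by one median search on a Lagrangian multiplier. The only external result used is linear-time selection. We assume non-negative item weights and setup capacities, a positive knapsack capacity, non-empty classes and unit-cost arithmetic. Profits and setup costs may have any sign, and the items need not be sorted.

**Keywords:** Knapsack Problems, Setups, Linear Programming Relaxation, Lagrangian Relaxation, Linear-Time Algorithms.

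## 1. Introduction

In the *Knapsack Problem* (KP), each item $j$ of a set $N=\{1,\dots,n\}$ has a profit $p_j$ and a weight $w_j$, and one seeks a most profitable subset of weight at most $C$. Its Linear Programming (LP) relaxation is solved by the greedy rule of Dantzig [5], which Balas and Zemel [2] implemented in linear time.

In the *Knapsack Problem with Setups* (KPS), the items are partitioned into classes $K_i$, $i\in I=\{1,\dots,m\}$, and $t_j$ denotes the class of item $j$. Packing any item of class $i$ requires paying a setup cost $f_i$ and reserving a setup capacity $s_i$. We study the LP relaxation of the natural model of KPS, called LP1 in [9].

Akinc [1] treated the case without setup capacities. Yang and Bulfin [12] described the structure of an optimal solution of LP1 and derived a combinatorial algorithm. Furini, Monaci and Traversi [9, Theorem 3] established the $O(n)$ bound, in three stages:

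1. A median search finds a *break item* in each class.
2. Two exchange arguments show that the items up to the break item can be merged with the setup.
3. The relaxation of the resulting KP instance is solved by the second median search of [2] and the rule of [5].

Median search on a multiplier is a classical technique; see Dyer [6] and Zemel [13] for the multiple-choice knapsack problem, and Megiddo and Tamir [11] for separable quadratic programs. Fernández-Baca and Slutzki [8] developed a general linear-time framework for parametric search on graphs of bounded tree-width. The algorithm closest to ours is that of Carlson and Eppstein [4], which improves on Klau et al. [10] and finds a rooted subtree of maximum profit over cost ratio. It shrinks an interval by testing medians, and prunes or merges the nodes whose ratios leave the interval. Our search follows this pattern. The optimality criterion we use is the standard Lagrangian one of Everett [7].

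**Paper Contributions.** We prove the $O(n)$ bound of [9] without the three stages above. Items and classes are placed in one list, and a class enters the list when its last item leaves. This has three effects.

- No break item is computed and no structure theorem is needed. Optimality follows from one inequality.
- The running time follows from counting deletions from the list. The tree contractions and the potential function of [4] are not needed.
- Strict comparisons and half-open intervals handle equal ratios and zero weights without further procedures.

The theorem and the general techniques are known. Our contribution is the short, self-contained argument.

Throughout, we assume that $w_j\ge 0$, $s_i\ge 0$, $C>0$, and that no class is empty, so that $m\le n$. This covers every instance considered in [9]. No order on the items is assumed. Arithmetic operations and comparisons take constant time. We use one result without proof [3]: *the $r$-th smallest of $k$ numbers, not necessarily distinct, can be found deterministically in $O(k)$ worst-case time.*

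Section 2 states the model and an optimality condition. Section 3 gives the algorithm and completes the proof. Section 4 recovers two further results of [9], and Section 5 concludes.

## 2. The linear programming relaxation of KPS

### 2.1. Model LP1

For a vector $z=(x,y)$, with one variable $x_j$ per item and one variable $y_i$ per class, let

$$
P(z)=\sum_{j\in N}p_jx_j-\sum_{i\in I}f_iy_i,\qquad W(z)=\sum_{j\in N}w_jx_j+\sum_{i\in I}s_iy_i .
$$

With $Q=\{(x,y): 0\le x_j\le y_{t_j}\le 1,\ j\in N\}$, problem LP1 is

$$
\max\{P(z): z\in Q,\ W(z)\le C\}. \tag{1}
$$

### 2.2. An optimality condition

Fix $\lambda\ge 0$. Call a pair $(p,w)$ *profitable at $\lambda$* if $p>\lambda w$. The pair of item $j$ is $(p_j,w_j)$, and the pair of class $i$ is

$$
\big(P_i(\lambda),W_i(\lambda)\big)=(-f_i,s_i)+\sum_{j\in K_i:\ p_j>\lambda w_j}(p_j,w_j). \tag{2}
$$

An item or a class is profitable when its pair is. Let $z(\lambda)\in Q$ be the 0–1 vector that selects the profitable classes and the profitable items within them. It can be computed in $O(n)$ time.

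**Observation 1.** *The vector $z(\lambda)$ maximizes $P-\lambda W$ over $Q$.*

*Proof.* For fixed $y$, it is best to take $x_j=y_{t_j}$ if item $j$ is profitable, and $x_j=0$ otherwise. The objective then equals $\sum_i y_i\,(P_i(\lambda)-\lambda W_i(\lambda))$, which is maximized by selecting the profitable classes. □

**Definition 1.** *An interval $[\ell,u)$ with $0\le\ell<u$ is a* bracket *if $W(z(\ell))>C\ge W(z(u))$. A bracket is* flat *if $z(\lambda)$ is constant on $[\ell,u)$.*

**Observation 2.** *If $[\ell,u)$ is a flat bracket, then an optimal solution of LP1 is*

$$
z^*=\theta\, z(\ell)+(1-\theta)\,z(u),\qquad \theta=\frac{C-W(z(u))}{W(z(\ell))-W(z(u))}. \tag{3}
$$

*Proof.* Since $0\le\theta<1$, we have $z^*\in Q$, and the choice of $\theta$ gives $W(z^*)=C$. By flatness and Observation 1, $z(\ell)$ maximizes $P-\lambda W$ over $Q$ for every $\lambda\in[\ell,u)$. By continuity, it does so for $\lambda=u$ as well. So does $z(u)$, and hence so does $z^*$. Every feasible $z$ therefore satisfies

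$$
P(z)\le P(z)-uW(z)+uC\le P(z^*)-uW(z^*)+uC=P(z^*). \qquad\square
$$

## 3. Solving the relaxation in linear time

It remains to find a flat bracket. Given a bracket $[\ell,u)$, call a pair $(p,w)$ with $w\ge0$ *undecided* if $\ell w<p<uw$, and *decided* otherwise. An undecided pair has $w>0$ and $\ell<p/w<u$. Moreover,

$$
\text{a decided pair is profitable at every }\lambda\in[\ell,u)\text{ or at none.} \tag{4}
$$

Indeed, if $p\le\ell w$, it is profitable at none. Otherwise the affine function $p-\lambda w$ is positive at $\ell$ and non-negative at $u$, hence positive on $[\ell,u)$.

The algorithm in Figure 1 keeps a list $L$ of items and classes. For each class $i$, it stores the part $(\overline P_i,\overline W_i)$ of the sum (2) that is already known. A class in $L$ is represented by this stored pair.

> **Algorithm** *Flatten*$(\ell,u)$:
>
> **initialize:** $L:=N$; $F:=0$; $(\overline P_i,\overline W_i):=(-f_i,s_i)$ for each $i\in I$;
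>
> **repeat**
>
> 1. **for each** decided item $j$ in $L$, with $i=t_j$:
>    - delete $j$ from $L$;
>    - if $p_j>\ell w_j$, add $(p_j,w_j)$ to $(\overline P_i,\overline W_i)$;
>    - if no item of $K_i$ remains in $L$, insert class $i$ into $L$.
> 2. **for each** decided class $i$ in $L$:
>    - delete $i$ from $L$;
>    - if $\overline P_i>\ell\,\overline W_i$, add $\overline W_i$ to $F$.
> 3. **if** $L$ is empty, **return** $[\ell,u)$.
> 4. Let $\mu$ be the $\lceil |L|/2\rceil$-th smallest ratio $p/w$ among the entries of $L$. **If** $W(z(\mu))>C$, set $\ell:=\mu$; **otherwise** set $u:=\mu$.

Figure 1: Shrinking a bracket to a flat one.

**Theorem 1.** *Given a bracket, algorithm Flatten returns a flat bracket in $O(n)$ time.*

*Proof.* *Correctness.* At Step 4 all entries are undecided, so $\ell<\mu<u$, and the update produces a smaller bracket. The following statements hold throughout, for all $\lambda$ in the current bracket.

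(a) The pair (2) of class $i$ equals $(\overline P_i,\overline W_i)$ plus the pairs of those items of $K_i$ that are in $L$ and profitable at $\lambda$.

(b) Whether a deleted item or class is profitable does not depend on $\lambda$, and $F$ is the sum of $W_i(\lambda)$ over the deleted profitable classes.

Both hold initially and remain true when the bracket shrinks. Step 1 preserves them by (4). A class in $L$ has no items in $L$, so by (a) its pair (2) is the stored one; hence Step 2 also preserves them by (4). When $L$ is empty, all items and classes have been deleted, and (b) shows that the bracket is flat.

*Running time.* Consider an execution of Step 4 with $|L|=k$. Finding $\mu$ takes $O(k)$ time by [3]. Every class not yet deleted is in $L$ or has an item in $L$. By scanning $L$ we can thus list these classes and compute their pairs at $\mu$ from (a), in $O(k)$ time. By (b), adding the weights of the profitable ones to $F$ gives $W(z(\mu))$. The next execution of Steps 1–3 also takes $O(k)$ time, if each class keeps a count of its items in $L$.

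At least $k/2$ of the ratios are at most $\mu$, and at least $k/2$ are at least $\mu$. Whichever endpoint moves, at least $k/2$ entries become decided and are deleted in the next iteration. Each item and each class is deleted at most once, so the values of $k$ sum to at most $2(n+m)\le 4n$. The initialization and the first execution of Steps 1–3 take $O(n)$ time. □

**Theorem 2** ([9, Theorem 3]). *For non-empty classes, $w_j\ge0$, $s_i\ge 0$ and $C>0$, an optimal solution of LP1 can be computed in $O(n)$ time.*

*Proof.* By Observation 1, $z(0)$ maximizes $P$ over $Q$, so it is optimal if $W(z(0))\le C$. Otherwise $z(0)$ selects some class. Every selected class has $P_i(0)>0$, so $u:=P(z(0))/C$ is positive. Since $0\in Q$, Observation 1 applied at $u$ and at $0$ gives

$$
u\,W(z(u))\le P(z(u))\le P(z(0))=uC .
$$

Thus $[0,u)$ is a bracket. Theorem 1 turns it into a flat bracket, and (3) gives an optimal solution in $O(n)$ further time. □

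As an illustration, take Example 1 of [9], where $C=152$. Class 1 has $(f_1,s_1)=(10,10)$ and items $(84,75)$, $(75,72)$. Class 2 has $(f_2,s_2)=(9,6)$ and items $(70,64)$, $(71,78)$. The initial bracket is $[0,281/152)$, and the iterations are as follows.

| $L$ at Step 4 | $\mu$ | $W(z(\mu))$ | update |
|---|---|---|---|
| items 1, 2, 3, 4 | $75/72$ | $0$ | $u:=\mu$ |
| item 4, class 1 | $71/78$ | $157$ | $\ell:=\mu$ |
| class 1 | $149/157$ | $0$ | $u:=\mu$ |

Formula (3) gives $x_1^*=x_2^*=y_1^*=152/157$, with all other variables zero, in agreement with [9].

## 4. Structure of the solution and a special case

This section is not needed for Theorem 2. Let $z^*=(x^*,y^*)$ be the solution computed there.

We first recover the structure theorem of [12], stated as Theorem 2 in [9]. Suppose that all $w_j>0$ and all $f_i\ge0$, and order each class by non-increasing ratio $p_j/w_j$. For $h\in K_i$, let $\rho_h$ be the profit over weight ratio of the items of $K_i$ up to $h$, setup included. The *break item* is the first non-final item $h$ of the class with $\rho_h>p_{h+1}/w_{h+1}$, or the final item if there is none.

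**Observation 3.** *Under these assumptions, $x_j^*=y_i^*$ for every item $j\in K_i$ up to and including the break item. In particular, $y_i^*=\max_{j\in K_i}x_j^*$.*

*Proof.* The equalities $x_j=y_i$ are linear, so it suffices to check them for $z(\lambda)$. They are trivial if class $i$ is not selected. Otherwise its profitable items form an initial segment, which is non-empty because $f_i,s_i\ge0$. Let $h$ be the last item of this segment. Either $h$ is the final item of the class, or $\rho_h>\lambda\ge p_{h+1}/w_{h+1}$. In both cases the segment contains the break item. □

Next, consider the extended relaxation LP3 of [9]. It has a variable $\xi_{i,S}\ge0$ for each class $i$ and each $S\subseteq K_i$ with $s_i+\sum_{j\in S}w_j\le C$. This variable has profit $\sum_{j\in S}p_j-f_i$ and weight $\sum_{j\in S}w_j+s_i$. The total weight is at most $C$, and $\sum_S\xi_{i,S}\le1$ for each class.

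**Observation 4** ([9, Observations 5 and 6]). *If $s_i+\sum_{j\in K_i}w_j\le C$ for every class, then LP1 and LP3 have the same value, and the non-zero entries of an optimal solution of LP3 can be computed in $O(n)$ time.*

*Proof.* As in [9], the linear map $y_i=\sum_S\xi_{i,S}$, $x_j=\sum_{S\ni j}\xi_{t_j,S}$ sends feasible solutions of LP3 to feasible solutions of LP1, and preserves profit and weight. By assumption, every subset of a class has a variable. Hence $z(\lambda)$ is the image of the 0–1 vector $\xi(\lambda)$ that picks, in each selected class, the set of profitable items. Replacing $z(\cdot)$ by $\xi(\cdot)$ in the output of Theorem 2 gives a feasible solution of LP3 with profit $P(z^*)$. It uses at most two subsets per class. □

## 5. Conclusions

For non-negative weights and setup capacities and a positive knapsack capacity, one median search and one convex combination solve LP1 in linear time. The break item structure, on which the earlier proof rests, becomes a consequence of the algorithm. The simplification concerns the proof: the asymptotic bound is that of [9], and we have not compared practical running times.

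## References

[1] U. Akinc. Approximate and exact algorithms for the fixed-charge knapsack problem. *European Journal of Operational Research*, 170(2):363–375, 2006.

[2] E. Balas and E. Zemel. An algorithm for large zero-one knapsack problems. *Operations Research*, 28(5):1130–1154, 1980.

[3] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

[4] J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. In *Proc. SWAT 2006*. arXiv:cs/0503023.

[5] G. Dantzig. Discrete variable extremum problems. *Operations Research*, 5(2):266–277, 1957.

[6] M. Dyer. An $O(n)$ algorithm for the multiple-choice knapsack linear program. *Mathematical Programming*, 29(1):57–63, 1984.

[7] H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

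[8] D. Fernández-Baca and G. Slutzki. Optimal parametric search on graphs of bounded tree-width. *Journal of Algorithms*, 22(2):212–240, 1997.

[9] F. Furini, M. Monaci, and E. Traversi. Exact approaches for the knapsack problem with setups. *Computers & Operations Research*, 90:208–220, 2018.

[10] G. Klau, I. Ljubić, P. Mutzel, U. Pferschy, and R. Weiskircher. The fractional prize-collecting Steiner tree problem on trees. In *Proc. ESA 2003*, LNCS 2832, pages 691–702, 2003.

[11] N. Megiddo and A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters*, 13(4):203–211, 1993.

[12] Y. Yang and R. Bulfin. An exact algorithm for the knapsack problem with setup. *International Journal of Operational Research*, 5(3):280–291, 2009.

[13] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters*, 18(3):123–128, 1984.
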